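# Library Growth and the Space Complexity of Path Feasibility for String-Manipulating Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path feasibility for straight-line string programs with integers is in EXPSPACE, and this is optimal when the transducers are part of the input. We ask how far the bound can be lowered when they come from a fixed library. A library here is a finite set of bimachines that may be started in any state, restart at a separator letter, and skip two markup letters. Its growth $\gamma(n)$ is the number of functions obtained by composing at most $n$ of its operations.

For every library, programs with concatenation, substring, indexOf, length, and regular and linear constraints, but without reverse, are decided in nondeterministic space $\mathrm{poly}(n)\gamma(n)$. We prove a matching lower bound for *separable* libraries, which include all letter-to-letter libraries. For these, path feasibility is complete for $\bigcup_c\mathrm{NSPACE}(n^c\gamma(n^c))$, and it is in PSPACE if and only if $\gamma$ is polynomially bounded.

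In particular, HTML escaping, addslashes, case conversion and trim together give a PSPACE-complete problem, and adding HTML unescaping makes it EXPSPACE-complete. One three-state transducer gives a problem complete for space $n^{O(\log n)}$.

## 1 Introduction

Web applications pass untrusted strings through sanitisers, and a misplaced sanitiser can open the way to cross-site scripting. Symbolic execution looks for such errors by asking whether some input drives the program along a given path. Sanitisers are usually modelled as finite transducers [11]. The surrounding code concatenates strings, measures them, and cuts them at computed positions.

Chen et al. [2] showed that path feasibility is in EXPSPACE for a language $\mathrm{SL}_{\rm int}$ that has all these features. For the language as a whole, this cannot be improved. Lin and Barceló [14] proved EXPSPACE-hardness with concatenation and transducers alone (see also [4]), and streaming transducers make the problem non-elementary [5]. In these lower bounds the transducers are part of the instance. PSPACE fragments have been obtained by restricting the shape of the program, for instance its dimension [14] or its diamond index [3].

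Actual programs call a small library again and again. The transducer benchmarks of [2] use seven functions, and test them for identities such as idempotence and commutativity. This suggests the following problem: *for a fixed library, and programs of unrestricted shape, how far can the EXPSPACE bound be improved?*

*Contribution.* We show that the identities satisfied by the library govern the answer. Let $\gamma(n)$ count the distinct compositions of at most $n$ library operations.

- For every library, path feasibility of programs without reverse is in $\mathrm{NSPACE}(\mathrm{poly}(n)\gamma(n))$ (Theorem 1).
- For every separable library, it is complete for $\bigcup_c\mathrm{NSPACE}(n^c\gamma(n^c))$ (Theorem 2). It is then in PSPACE exactly when $\gamma$ is polynomially bounded. No complexity-theoretic assumption is needed.
- Five of the seven benchmark functions, as defined in Section 6.1, together give a PSPACE-complete problem. Three of the seven already give an EXPSPACE-complete one, and so does addslashes with reverse.
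- There is no general dichotomy between these two classes, and no algorithm can tell the two cases apart. For invertible letter-to-letter libraries closed under inverses, membership in PSPACE is equivalent to virtual nilpotence of the generated group (Section 6.2).

The lower bound has two restrictions. The first is the convention that transducers can be started in any state, restart at a separator, and skip markup. For morphisms, such as escaping functions, this only asks for three letters that are neither changed nor produced. The second is separability, which asks that small automata can distinguish the images of single letters. We do not know whether every library is separable.

As in [14], our reduction uses concatenation to produce exponentially many transformed copies of one input. The difficulty is that we cannot design the transducers, so the copies carry no addresses of our choosing. We use the library's own functions as addresses. The input contains test strings that single out one function at a time, and each distinct function stores its own part of a Turing tape.

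Fixed transducers are also known to give hard compressed word problems [19] and hard safety problems for grammar-compressed pipelines [6]. There, one composition is exponentially long. Here all compositions are short, and their number matters. We know of no earlier result relating the complexity of string solving to growth.

Section 2 gives the preliminaries, and Section 3 defines the programs and states the theorems. Section 4 presents the decision procedure, Section 5 the lower bound, and Section 6 the applications. Four auxiliary propositions are proved in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. NFA and DFA have their usual meanings, and FFT stands for functional finite transducer. Reductions are polynomial-time many-one reductions.

*Bimachines.* A bimachine over $\Sigma$ consists of:

- a finite set $P$ with a left-to-right transition function $p\cdot a$;
- a finite set $R$ with a right-to-left transition function $a\cdot r$;
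- an output function $\lambda:P\times\Sigma\times R\to\Sigma^*$.

Each pair $(p,r)\in P\times R$ defines a function

$$f_{p,r}(a_1\cdots a_k)=\prod_{i=1}^k\lambda(p\cdot a_1\cdots a_{i-1},\ a_i,\ a_{i+1}\cdots a_k\cdot r).$$

These functions satisfy

$$f_{p,r}(uv)=f_{p,\,v\cdot r}(u)\;f_{p\cdot u,\,r}(v).\tag{1}$$

Every total FFT that maps $\varepsilon$ to $\varepsilon$ computes a function of this form [7]. Complete deterministic transducers are the case $|R|=1$, and morphisms are the case $|P|=|R|=1$.

*Libraries.* Programs work over $\Gamma=\Sigma\uplus\{\sharp,\lozenge,\blacklozenge\}$. The *markup letters* $\lozenge$ and $\blacklozenge$ act trivially on $P$ and $R$, and are copied to the output. Thus (1) holds for all $\sharp$-free words. The *separator* $\sharp$ restarts the machine:

$$f_{p,r}(u\sharp v)=f_{p,r}(u)\,\sharp\,f_{p,r}(v).$$

A *block* of a word is a maximal $\sharp$-free factor.

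**Definition 1 (Library and growth).** A *library* $\mathcal L$ is a finite set of bimachines over $\Sigma$. Its *operations* are all the functions $f_{p,r}:\Gamma^*\to\Gamma^*$ of these bimachines. For a sequence $\sigma$ of operations, $\varphi_\sigma$ is their composition, applied from left to right. We put

$$B_n=\{\varphi_\sigma:|\sigma|\le n\},\qquad \gamma(n)=|B_n|,\qquad C_n=\{\varphi(a):\varphi\in B_n,\ a\in\Sigma\}.$$

We fix $\ell\ge2$ bounding the lengths of the values of $\lambda$. A sequence is *canonical* if it is least, in length-lexicographic order, among the sequences that define its function. There are exactly $\gamma(n)$ canonical sequences of length at most $n$.

*Contributions.* Every output letter of an operation is produced by one input position. Following this relation through $\sigma$, each position of $w$ *contributes* a factor of $\varphi_\sigma(w)$.

**Lemma 1.** Let $|\sigma|\le n$.

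1. Separators and markup letters contribute themselves. The contribution of an occurrence of $a\in\Sigma$ depends only on $a$ and on the words $u,v\in\Sigma^*$ formed by the $\Sigma$-letters before and after it in its block. We write it $\sigma[u,a,v]$.
2. $\sigma[u,a,v]\in C_n$.
3. $\varphi_\sigma=\varphi_\tau$ if and only if $\sigma[u,a,v]=\tau[u,a,v]$ for all $u,a,v$.

*Proof.* Item 1 follows by induction, since every operation skips markup and restarts at $\sharp$. By (1), an operation acts on any $\sharp$-free factor of its argument as another operation of the library. Induction then gives item 2. For item 3, an output is the concatenation of the contributions. Conversely, $\sigma[u,a,v]$ is the word between the two markup letters of $\varphi_\sigma(u\lozenge a\lozenge v)$. ∎

For deterministic transducers, $\sigma[u,a,v]=\varphi_\sigma(u)^{-1}\varphi_\sigma(ua)$. In that case $\gamma$ is the usual growth function of the monoid that the states generate on $\Sigma^*$.

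**Proposition 1.** Let $|\sigma|\le n$. There is a nondeterministic transducer $\mathcal P_\sigma$, with states of $O(n)$ bits, that has an accepting run on every word. On every accepting run, it outputs at each position the contribution of that position. Its transitions can be guessed, and their outputs produced letter by letter, in polynomial space.

Equality of two compositions is in PSPACE. Hence canonical forms, the next and previous canonical sequence, and $\gamma(n)$ are computable in space polynomial in $n$.

## 3 String-Manipulating Programs over a Fixed Library

The language $\mathrm{SL}_{\rm int}[\mathcal L]$ is given by

$$
\begin{aligned}
S&::= x:=y\cdot z\mid x:=f(y)\mid x:=\mathsf{substring}(y,t,t)\mid \mathsf{assert}(\psi)\mid S;S,\\
\psi&::= x\in\mathcal A\mid t\ o\ t\mid\psi\vee\psi\mid\psi\wedge\psi,\\
t&::= i\mid c\mid \mathsf{length}(x)\mid\mathsf{indexOf}_v(x,i)\mid ct\mid t+t.
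\end{aligned}
$$

Here $f$ is an operation of $\mathcal L$, $\mathcal A$ is an NFA, and $o$ is an integer comparison. The symbol $i$ is an integer variable, $c$ is an integer in binary, and $v$ is a nonempty constant word. Programs are in single static assignment form. Integer variables and unassigned string variables are inputs.

*Semantics.* We follow [2]. The term $\mathsf{substring}(y,t_1,t_2)$ is the factor of $y$ that starts at position $t_1$ and has length $t_2$, truncated at the end of $y$. It is empty if $t_1$ is not a position of $y$ or $t_2\le0$. The term $\mathsf{indexOf}_v(x,i)$ is the least position at or after $\max(i,0)$ where $v$ occurs in $x$, or $-1$ if there is none.

**Path feasibility over $\mathcal L$.** Given a program of $\mathrm{SL}_{\rm int}[\mathcal L]$, decide whether some values of the inputs satisfy all its assertions.

The library is fixed and is not part of the instance. We have left out reverse because it can change the complexity (Corollary 3).

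**Theorem 1.** For every library there is a constant $c$ such that path feasibility over it is in $\mathrm{NSPACE}(n^c\gamma(n))$.

This also bounds the complexity for any fixed finite set of total FFTs over $\Sigma$ that preserve $\varepsilon$. It suffices to choose bimachines for them and assert that all inputs lie in $\Sigma^*$.

**Definition 2 (Separable library).** A library is *separable* if a polynomial-time algorithm, given $1^n$, outputs a list of DFAs with the following property. For any two distinct words of $C_n$, some DFA in the list accepts exactly one of them.

A *run* of a word is a maximal nonempty factor that repeats a single letter.

**Proposition 2.** If the number of runs of the words in $C_n$ is bounded by a polynomial in $n$, then the library is separable.

This covers all libraries that output at most one letter per input letter. It also covers those whose letter images grow polynomially under composition, and some whose images grow exponentially.

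**Theorem 2.** For every separable library, path feasibility is complete for

$$\mathcal G(\gamma)=\bigcup_{c\ge1}\mathrm{NSPACE}\big(n^c\gamma(n^c)\big).$$

Hardness holds for programs with one input that use only concatenation, library calls and DFA assertions.

Over a separable library, the integer operations therefore do not change the complexity.

## 4 The Decision Procedure

This section proves Theorem 1. The backward procedure of [2] may generate exponentially many automata for one input. We instead keep one record for each function in $B_n$. Let $S$ be a program of size $n$.

**Step I: Reducing to splits and conjunctions.**

A statement $(y,z):=\mathsf{split}(x)$ assigns to $y$ and $z$ any two words with $x=yz$. Two splits give a factorisation $x=x_1x_2x_3$. A call of substring returns $x_2$, subject to a Boolean combination of linear constraints on its arguments and on the lengths.

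The term $\mathsf{indexOf}_v(x,i)$ has value $-1$ if $i\ge|x|$. Otherwise we require $|x_1|=\max(i,0)$ and one of the following.

- The word $x_2$ ends with $v$ and contains no other occurrence of $v$. The value is $|x_1x_2|-|v|$.
- The word $x_3$ is empty and $x_2$ contains no occurrence of $v$. The value is $-1$.

Both conditions on $x_2$ have DFAs with $O(|v|)$ states.

Next we guess a set of atomic assertions that makes every Boolean combination true. We introduce slack variables and write integer variables as differences of natural numbers. The result has $O(n)$ concatenations and splits, at most $n$ library calls, and a conjunction of NFA constraints. It also has a system of $d=O(n)$ linear equations over lengths and natural-number variables.

**Step II: Cutting the inputs into pieces.**

Consider a successful execution. Every letter of every variable descends from one position of an input, called its *origin*. For each split with a nonempty right part, mark the origin of the first letter of that part.

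Cut the inputs before and after each marked position. Cut each unmarked segment before its first $\sharp$ and after its last $\sharp$. Each input is now a concatenation of marked letters and *pieces*, with $O(n)$ of them in total. A piece has one of two types: it is $\sharp$-free, or it begins and ends with $\sharp$. Operations preserve these types.

An *atom* is either a letter or a pair $(\sigma,z)$, where $|\sigma|\le n$ and $z$ names a piece. The value of $(\sigma,z)$ is $\varphi_\sigma(z)$. We represent every variable by a sequence of atoms whose values concatenate to the value of the variable.

- An input is represented by its marked letters and its pieces, with $\sigma$ empty.
- A concatenation joins two sequences.
- A call of $f$ replaces each letter atom by the letters it produces. It replaces $(\sigma,z)$ by $(\sigma g,z)$, where $g$ is the operation by which $f$ acts on this factor. If $z$ begins and ends with $\sharp$, then $g=f$. Otherwise (1) gives $g=f_{p',r'}$, where $p'$ and $r'$ are the states of the bimachine at the two ends of the factor.
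- A split cuts a sequence between two atoms.

The last item needs a justification. All letters in the value of $(\sigma,z)$ have their origins in $z$, so these origins are unmarked. Hence a nonempty right part of a split begins at a letter atom. If the right part is empty, we cut at the end.

Each sequence has $2^{O(n)}$ atoms. The procedure guesses the marked letters, the arrangement and types of the pieces, and the index of the cut for each split. This is polynomially many bits. The contents of the pieces are not yet guessed.

**Step III: Guessing a table.**

For a word $w$, let $\mu(w)$ record the relation that $w$ induces on the states of each NFA of the program. For each operation $f_{p,r}$, let it also record the maps that $w$ induces on $P$ and on $R$, with $\sharp$ resetting them to $p$ and $r$. A value of $\mu$ has polynomially many bits, and $\mu(ww')$ is easily computed from $\mu(w)$ and $\mu(w')$.

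For each piece $z$ and each canonical $\sigma$ of length at most $n$, guess a value $M[\sigma,z]$. It is intended to equal $\mu(\varphi_\sigma(z))$. The table takes $\mathrm{poly}(n)\gamma(n)$ bits.

Given the table, we can compute the number of atoms of a variable, and its $i$-th atom, by recursion on the program. The only nontrivial case is a library call. There we scan the atoms of the argument. For each of them we find $p'$ and $r'$ by scanning the atoms to its left and to its right. The $\mu$-value of an atom $(\sigma,z)$ is looked up under the canonical form of $\sigma$. The recursion has depth $O(n)$ and each level needs polynomial space.

We check that the cut indices are in range. We check the NFA constraints by multiplying the $\mu$-values of the atoms. For each variable $x$ we also count its letter atoms, say $c_x$, and its atoms that have piece $z$ and canonical sequence $\sigma$, say $m_x[\sigma,z]$. If the table is correct, then

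$$|x|=c_x+\sum_{\sigma,z}m_x[\sigma,z]\,|\varphi_\sigma(z)|.\tag{2}$$

**Step IV: Realising the table.**

It remains to find words of the guessed types for the pieces. They must realise the table and, through (2), satisfy the equations.

We define a graph whose paths read the pieces one after another. A vertex stores the current piece $z$ and the state of a check of its type. For every canonical $\sigma$ of length at most $n$, it also stores a state of $\mathcal P_\sigma$ and the $\mu$-value of the output so far. An edge reads one letter and advances all these transducers. The piece may end when its type is correct, every transducer accepts, and every $\mu$-value equals its table entry.

By (2), each edge adds a known vector of $\mathbb Z^d$ to the left-hand sides of the equations. This vector is its *cost*. Loops at a final vertex account for the natural-number variables. All constants are moved into a right-hand side $b$.

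The graph has $N=2^{\mathrm{poly}(n)\gamma(n)}$ vertices. The multiplicities for one variable sum to $2^{O(n)}$, and contributions have length at most $\ell^n$. Hence the entries of the costs and of $b$ are bounded by some $W=2^{\mathrm{poly}(n)}$. We seek a path of cost $b$ from the initial vertex to the final one.

**Proposition 3.** Suppose a graph has at most $N$ vertices and edge costs in $[-W,W]^d\cap\mathbb Z^d$, where $N,W\ge2$. If two vertices are joined by a path of cost $b\in[-W,W]^d$, then they are joined by one of cost $b$ and length $(dNW)^{O(d)}$.

The procedure guesses such a path edge by edge. It stores one vertex, a step counter and the accumulated cost.

*Correctness and complexity.* A successful execution supplies guesses that pass all checks. Conversely, an accepted path supplies pieces for which the table is correct. The sequences of atoms then describe an actual execution, because any cut between atoms is a legal split. This execution satisfies all constraints. The space used is $\mathrm{poly}(n)\gamma(n)+O(d\log(dNW))=\mathrm{poly}(n)\gamma(n)$. This proves Theorem 1. ∎

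## 5 The Lower Bound

Membership in Theorem 2 follows from Theorem 1. We prove hardness.

### 5.1 Generating the input

We may use polynomially many markup letters. To do so, code them by distinct words of equal length over $\{\lozenge,\blacklozenge\}$. Every operation commutes with this coding, and DFAs can decode it with polynomial overhead.

The next statement is Kozen's construction [13], with output added.

**Proposition 4.** Let $G$ be a nondeterministic machine with a tape of $s$ cells, given initial contents, and a one-way output stream. In time polynomial in $s$ and $|G|$, one can construct DFAs over the output alphabet extended by fresh *annotation letters*. Erasing the annotation letters from the words accepted by all these DFAs gives exactly the outputs of the accepting computations of $G$.

We make the annotation letters markup letters. Polynomially many assertions can then force the input to be an annotated output of any given polynomial-space generator.

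### 5.2 The reduction

Let $\mathcal M$ be a nondeterministic one-tape machine for a language in $\mathcal G(\gamma)$. Choose a polynomial $m=m(n)\ge n$ such that $\mathcal M$ uses at most $m\gamma(m)$ cells on inputs of length $n$. Fix such an input $w$. Let $D_1,\dots,D_t$ be the DFAs that separate $C_m$.

We address the cells by pairs $(\sigma,j)$, where $\sigma$ is canonical of length at most $m$ and $j\in[m]$. Addresses are ordered first by $\sigma$ and then by $j$. By Proposition 1, the neighbours of an address are computable in polynomial space. Below, every symbol in angle brackets is a markup letter.

**Step I: The generator.**

The generator $G$ stores the control state of $\mathcal M$ and the address of its head, but not its tape. It first emits $\sharp$ and then performs a sequence of *accesses*. The first $n$ accesses read blanks and write $w$ into the first $n$ cells. Each later access simulates a transition of $\mathcal M$, for which $G$ guesses the symbol under the head. If $\mathcal M$ accepts, $G$ emits $\langle\mathrm{end}\rangle\sharp$ and accepts.

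Consider an access to $(\sigma,j)$ that claims to read $\alpha$ and writes $\beta$. For every canonical $\tau\ne\sigma$ of length at most $m$, the generator emits a *test*

$$u\ \langle i\rangle\ a\ \langle i,e\rangle\ v\ \sharp .$$

Here $u,v\in\Sigma^*$, $a\in\Sigma$, $i\in[t]$ and $e\in\{\mathrm{yes},\mathrm{no}\}$. They are chosen so that $D_i$ gives verdict $e$ on $\sigma[u,a,v]$ and the opposite verdict on $\tau[u,a,v]$. After all these tests, $G$ emits the *command* $\langle j,\alpha,\beta\rangle$.

A suitable test always exists. By Lemma 1, $\sigma$ and $\tau$ differ on some contribution, both contributions lie in $C_m$, and so some $D_i$ separates them.

The words $u$ and $v$ may be long, but $G$ need not store them. It guesses the test while emitting it, and runs $\mathcal P_\sigma$ and $\mathcal P_\tau$ on $uav$. It feeds their outputs at $a$ to two copies of $D_i$. It rejects unless both transducers accept and both verdicts are as required. Thus $G$ works in polynomial space. Let $\mathcal A_1,\dots,\mathcal A_h$ be the DFAs that Proposition 4 gives for $G$.

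**Step II: The checkers.**

For each $j\in[m]$ we define a DFA $\mathcal R_j$ of polynomial size. It stores one tape symbol, initially blank, and a flag, initially on. It ignores annotation letters and behaves as follows.

- From $\langle i\rangle$ to $\langle i,e\rangle$, it runs $D_i$ on the $\Sigma$-letters it reads. If the verdict differs from $e$, it turns the flag off.
- At a command $\langle j',\alpha,\beta\rangle$, it first checks whether $j'=j$ and the flag is on. If so, it *executes* the command: it enters a rejecting sink unless it stores $\alpha$, and otherwise stores $\beta$. After every command it turns the flag on.
- At $\langle\mathrm{end}\rangle$, it returns to its initial state, unless it is in the sink.

All states except the sink are accepting.

**Lemma 2.** Let $x$ be accepted by $\mathcal A_1,\dots,\mathcal A_h$, and let $\rho$ be canonical of length at most $m$. Until it rejects, $\mathcal R_j$ executes on $\varphi_\rho(x)$ exactly the commands of the accesses to $(\rho,j)$.

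*Proof.* Each test lies in its own block, whose $\Sigma$-letters are $uav$. By Lemma 1, the markup letters of $x$ appear in $\varphi_\rho(x)$ in their original order. The $\Sigma$-letters between $\langle i\rangle$ and $\langle i,e\rangle$ spell $\rho[u,a,v]$.

Consider an access to $(\sigma,j')$. If $\rho=\sigma$, every test has the announced verdict, so the flag is on at the command. If $\rho\ne\sigma$, the test emitted for $\tau=\rho$ turns the flag off. ∎

**Step III: The program.**

Let $f_1,\dots,f_k$ be the operations of the library. The program is

$$
\begin{aligned}
&\mathsf{assert}(y_0\in\mathcal A_1);\ \dots;\ \mathsf{assert}(y_0\in\mathcal A_h);\\
&y_{i+1}:=y_i\cdot f_1(y_i)\cdots f_k(y_i)\qquad(i=0,\dots,m-1);\\
&\mathsf{assert}(y_m\in\mathcal R_1);\ \dots;\ \mathsf{assert}(y_m\in\mathcal R_m).
\end{aligned}
$$

Each assignment abbreviates $2k$ statements. The program is computable in polynomial time.

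*Correctness.* Suppose $y_0=x$ satisfies the first line. The last non-markup letter of $x$ is $\sharp$, and the same holds for every $\varphi(x)$. Operations therefore distribute over concatenations of such words. By induction, $y_m$ is a concatenation of words $\varphi(x)$ with $\varphi\in B_m$, and every member of $B_m$ occurs.

Each checker restarts at $\langle\mathrm{end}\rangle$. So the last line holds if and only if every $\mathcal R_j$ accepts $\varphi_\rho(x)$ for every canonical $\rho$ of length at most $m$. By Lemma 2, this says that each access reads the symbol last written at its address, or a blank if there is none. Equivalently, the transitions guessed by $G$ form a genuine accepting computation of $\mathcal M$ on $w$.

Conversely, $G$ can follow any accepting computation of $\mathcal M$, since the required tests exist. Hence the program is feasible if and only if $\mathcal M$ accepts $w$. This proves Theorem 2. ∎

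**Corollary 1.** Path feasibility over a library with polynomially bounded growth is PSPACE-complete. Over a separable library:

1. it is not in PSPACE if $\gamma$ is not polynomially bounded;
2. it is EXPSPACE-complete if $\gamma(n)\ge2^{n^\epsilon}$ for some $\epsilon>0$ and all large $n$.

*Proof.* The first claim follows from Theorem 1, Savitch's theorem and the hardness of DFA intersection [13].

For item 1, Proposition 1 shows that $s(n)=n^c\gamma(n)$ is space-constructible for large enough $c$. The diagonal language of the space hierarchy theorem [18] lies in $\mathrm{SPACE}(s)$. It lies outside $\mathrm{SPACE}(s')$ for every $s'\ge\log n$ with $\liminf s'/s=0$, and every polynomial $s'$ qualifies. By Theorem 2, this language reduces to path feasibility.

For item 2, we always have $\gamma(n)\le2^{O(n)}$, so $\mathcal G(\gamma)=\mathrm{EXPSPACE}$. ∎

## 6 Applications

### 6.1 Sanitisers

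We work over ASCII with the following versions of the benchmark functions of [2].

- The morphism $\mathsf{htmlEscape}$ maps `&`, `<`, `>`, `"`, `'` to `&amp;`, `&lt;`, `&gt;`, `&quot;`, `&#039;`.
- The function $\mathsf{htmlUnescape}$ is any fixed FFT that maps $\mathsf{htmlEscape}(w)$ to $w$ for all $w$.
- The morphism $\mathsf{addslashes}$ puts a backslash before each backslash, single quote and double quote.
- The morphisms $\mathsf{toUpper}$ and $\mathsf{toLower}$ convert case.
- The function $\mathsf{trim}$ removes leading and trailing white space.

The morphisms neither change nor produce `!`, `(` and `)`. These three characters serve as separator and markup. Below, $\mathsf b$ denotes the backslash and $\mathsf q$ the double quote. Programs have the syntax of Section 3, with the named functions in the role of $f$.

**Corollary 2.** Path feasibility with $\mathsf{htmlEscape}$, $\mathsf{addslashes}$, $\mathsf{toUpper}$, $\mathsf{toLower}$ and $\mathsf{trim}$ is PSPACE-complete.

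*Proof.* A call of $\mathsf{trim}$ is expressible by substring calls with fresh integer inputs, together with regular and length assertions. So consider a composition of at most $n$ of the four morphisms, and record:

- the number $e$ of calls of $\mathsf{htmlEscape}$;
- the last case conversion, if any, and the number $e_1$ of calls of $\mathsf{htmlEscape}$ after it, with $e_1=e$ if there is none;
- the number $s$ of calls of $\mathsf{addslashes}$, and the number $s_0$ of them that precede every call of $\mathsf{htmlEscape}$.

These data determine the image of every character. An alphabetic character is determined by the last case conversion. The backslash becomes $\mathsf b^{2^s}$.

If $e=0$, the five HTML characters remain in place. If $e>0$, each becomes `&`, then $e-1$ copies of `amp;`, then its own entity name. The first $e_1$ of these $e$ names are as produced, and the others have undergone the last case conversion. In both cases, the two quote characters also acquire a prefix of $(2^{s_0}-1)2^{s-s_0}$ backslashes.

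All other characters are fixed. Hence $\gamma(n)=O(n^4)$, and Corollary 1 applies. ∎

**Corollary 3.** Path feasibility is EXPSPACE-complete for each of the following sets of functions, even without integer operations:

1. $\mathsf{addslashes}$, $\mathsf{htmlEscape}$ and $\mathsf{htmlUnescape}$;
2. $\mathsf{addslashes}$ and $\mathsf{reverse}$;
3. $\mathsf{replaceAll}_{\mathsf b,\mathsf{bb}}$ and $\mathsf{replaceAll}_{\mathsf q,\mathsf{bq}}$.

Hardness persists when further functions are added.

*Proof.* Membership is the theorem of [2]. For hardness take $\Sigma=\{\mathsf b,\mathsf q\}$. Consider three morphisms that all send $\mathsf b$ to $\mathsf{bb}$, with

$$g_0(\mathsf q)=\mathsf q,\qquad g_1(\mathsf q)=\mathsf{bq},\qquad g_2(\mathsf q)=\mathsf{qb}.$$

On the five-letter alphabet $\Gamma$, $\mathsf{addslashes}$ equals $g_1$.

In case 1, escaping hides the quotes from $\mathsf{addslashes}$. Thus $\mathsf{addslashes}(\mathsf{htmlEscape}(w))=\mathsf{htmlEscape}(g_0(w))$ for $w\in\Gamma^*$, and unescaping gives $g_0(w)$. In case 2, $g_2=\mathsf{reverse}\circ g_1\circ\mathsf{reverse}$. In case 3, the first replacement is $g_0$, and following it by the second gives $g_1$.

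Each case therefore simulates the library $\{g_0,g_1\}$ or $\{g_1,g_2\}$. In either library, a composition of $n$ operations sends $\mathsf q$ to a word $\mathsf b^i\mathsf q\mathsf b^j$. Applying $g_1$ changes $i$ to $2i+1$, and applying the other operation changes it to $2i$. So all $2^n$ compositions are distinct. The words of $C_n$ have at most three runs, and Proposition 2 and Corollary 1 apply. ∎

### 6.2 Letter-to-letter libraries

A complete deterministic letter-to-letter transducer is a *Mealy machine*. We regard it as a library with one operation per state, under the conventions of Section 2. It is separable by Proposition 2.

**Corollary 4.** There is a three-state Mealy machine over which path feasibility is complete for $\bigcup_c\mathrm{SPACE}(n^{c\log n})$. This class lies strictly between PSPACE and EXPSPACE.

*Proof.* We use a variant of the machines of Reznykov and Sushchansky [17], who found Mealy machines with this growth rate. The alphabet is $\{0,1,2,3\}$, and the state $I$ computes the identity. The table gives the output and next state for the other two states.

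| | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $A$ | $1,\ I$ | $0,\ A$ | $2,\ A$ | $3,\ I$ |
| $Z$ | $0,\ I$ | $0,\ Z$ | $3,\ I$ | $3,\ I$ |

The function $A$ is a bijection. It increments binary numbers written with the least significant bit first, so its powers are distinct. We omit $I$ from sequences.

For the upper bound on $\gamma$, consider $\sigma=A^kZ\sigma'$ of length at most $n$. Then

$$\varphi_\sigma(2u)=3A^k(u),\qquad\varphi_\sigma(3u)=3u.$$

If the first letter is $0$ or $1$, the prefix $A^kZ$ turns it into $0$. Hence $\varphi_\sigma$ is determined by $k$ and by the action of $\sigma'$ on words starting with $0$.

On such a word, an operation of $\sigma'$ affects the tail only if it reads first letter $1$, and it then leaves first letter $0$. So at most half of the operations affect the tail. The action of $\sigma'$ is therefore given by one output bit and one element of $B_{\lfloor n/2\rfloor}$. Counting the sequences without $Z$ as well, we obtain

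$$\gamma(n)\le n+1+2n\,\gamma(\lfloor n/2\rfloor).$$

For the lower bound, let $|\tau|\le m$ and $0\le k\le m$. Obtain $\hat\tau$ by inserting $A$ before each operation of $\tau$, and put $\sigma=A^{2k}Z\hat\tau$. Then

$$\varphi_\sigma(2u)=3A^{2k}(u),\qquad\varphi_\sigma(0u)=0\,\varphi_\tau(A^k(u)).$$

The first identity determines $k$. The second then determines $\varphi_\tau$, because $A$ is bijective. Thus $\gamma(4m+1)\ge(m+1)\gamma(m)$.

The two recurrences give $\gamma(n)=n^{\Theta(\log n)}$. The claims follow from Theorem 2, Savitch's theorem and the space hierarchy theorem. ∎

**Corollary 5.** Suppose the states of a Mealy machine compute bijections and are closed under inverses. Let $H$ be the group they generate. Path feasibility is in PSPACE if and only if $H$ is virtually nilpotent. If $|\Sigma|=2$, it is EXPSPACE-complete in all other cases.

*Proof.* A finitely generated group has polynomial growth exactly when it is virtually nilpotent [10]. For $|\Sigma|=2$, the group $H$ acts faithfully on the binary tree, so it is residually a finite $2$-group. A finitely generated residually-$p$ group that is not virtually nilpotent has growth $2^{\Omega(\sqrt n)}$ [9, 1]. Now apply Corollary 1. ∎

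**Corollary 6.** It is undecidable whether path feasibility over a given Mealy machine is in PSPACE. This holds even under the promise that it is either PSPACE-complete or EXPSPACE-complete.

*Proof.* We add one bit to Gillibert's construction [8]. Let $F:Q\times Q\to Q$ be the rule of a one-way cellular automaton with a spreading state $\bot$, so that $F(\bot,a)=F(a,\bot)=\bot$. It is undecidable whether some iterate sends all configurations to the all-$\bot$ configuration [12].

Let $\Sigma=\{\bot\}\cup((Q\setminus\{\bot\})\times\{0,1\})$. Put $F'((a,i),(b,j))=(F(a,b),i)$ when $F(a,b)\ne\bot$, and let $F'$ be $\bot$ in all other cases. The Mealy machine has state set $\Sigma$. In state $s$ it reads $a$, outputs $F'(s,a)$, and moves to state $a$. An operation thus performs one step of the cellular automaton with a chosen left boundary cell.

Suppose the $K$-th iterate is constantly $\bot$. Every composition of at least $K$ operations then outputs $\bot$ at all positions after the $K$-th. It is determined by its action on words of length at most $K$, so $\gamma$ is bounded.

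Otherwise, for every $n$, some cell is different from $\bot$ after $2n$ steps. Its dependency triangle contains no $\bot$, and it includes a space-time square with columns $0,\dots,n$ and times $0,\dots,n$. Take the input from columns $1,\dots,n$ at time $0$, with arbitrary bits. Take $n$ operations from column $0$ at times $0,\dots,n-1$, with freely chosen bits. Bits move one cell to the right at each step, so the output displays all $n$ chosen bits. Hence $\gamma(n)\ge2^n$.

Corollary 1 gives the complexity in both cases. ∎

## 7 Conclusion

For a fixed library, the EXPSPACE bound of [2] can be replaced by a bound linear in the growth of the library, up to a polynomial factor. For separable libraries, under the separator and markup conventions, the resulting complexity class is exact. Ordinary sanitisers occur at both ends of the range, and a three-state transducer lies strictly in between.

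We leave open whether separability can be removed, even for morphisms. It would suffice to construct polynomial-size DFAs that distinguish the exponentially long words in $C_n$.

## A Proof of Proposition 1

An operation $f_{p,r}$ is computed by a transducer with states $P\times R$. The second component guesses the state that the right-to-left automaton reaches on the rest of the block.

On $a\in\Sigma$, the transducer moves from $(p',a\cdot r')$ to $(p'\cdot a,r')$ and outputs $\lambda(p',a,r')$. It copies markup without changing state. It copies $\sharp$ while moving from any state in $P\times\{r\}$ to any state in $\{p\}\times R$. Its initial states are $\{p\}\times R$ and its final states are $P\times\{r\}$. Every word has exactly one accepting run.

Let $\mathcal P_\sigma$ be the pipeline of these transducers. It processes an input letter depth-first, passing each output letter to the next stage at once. Each stage holds one state and at most $\ell$ pending letters. This gives the first claim.

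To certify $\varphi_\sigma\ne\varphi_\tau$, guess a word and run both pipelines on it. Compare their outputs at each position letter by letter. Accept if a difference occurs and both runs accept. By Lemma 1 this is correct, and it uses polynomial space. Savitch's theorem puts equality in PSPACE. The remaining claims follow by enumerating sequences. ∎

## B Proof of Proposition 2

Suppose the words of $C_n$ have at most $\pi(n)$ runs, for a polynomial $\pi$. Their lengths are at most $\ell^n$. Put $K=7+\lceil n\log_2\ell\rceil$.

For $i\le\pi(n)$, $a\in\Sigma$ and $0\le j<k\le K$, take a DFA that checks the following: the $i$-th run exists, consists of the letter $a$, and has length congruent to $j$ modulo $k$. These DFAs can be listed in polynomial time.

Two distinct words differ in the existence, the letter or the length of some run. The first two cases are detected with $k=1$. In the third case, the difference of the lengths is nonzero and at most $\ell^n$. Since $\mathrm{lcm}(1,\dots,K)\ge2^K$ for $K\ge7$ [15], some $k\le K$ does not divide it. ∎

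## C Proof of Proposition 3

Cut the given path at the first visit to each vertex. This gives at most $N$ segments. Delete simple cycles from each segment until it repeats no vertex. The resulting path $\pi_0$ has at most $N^2$ edges and still visits every vertex of the original path.

The vector $b-\mathrm{cost}(\pi_0)$ is a nonnegative integer combination of the costs of the deleted cycles. There are $t\le(2NW+1)^d$ distinct such costs. All entries involved are bounded by $a=(N^2+1)W$.

By [16], a system of $d$ linear equations in $t$ unknowns, with integer data bounded by $a$, that has a solution in $\mathbb N^t$ has one with entries at most $t(da)^{2d+1}$. Insert the corresponding cycles into $\pi_0$ with these multiplicities. The resulting path has cost $b$ and length $(dNW)^{O(d)}$. ∎

## D Proof of Proposition 4

The annotation letters are the pairs consisting of a transition of $G$ and a head position. Write a computation as its sequence of annotation letters, each followed by the letter that the transition emits, if any.

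One DFA checks the control states, the head movements, the emitted letters and acceptance. For each tape cell, another DFA checks that every symbol read there is the one last written there, or the initial symbol if none has been written. These $s+1$ DFAs have polynomial size. They jointly accept exactly the descriptions of accepting computations, and erasing the annotation letters from a description leaves its output. ∎
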